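# Condensation of Maximum Likelihood in Tensor Graphical Models with Interactions: Sharp Thresholds under White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kronecker sum model behind the Tensor Graphical Lasso is the maximum entropy model for the single-axis Gram matrices of a tensor. Matching the Gram matrices of groups of axes gives models with interactions. This paper finds sharp thresholds for the unpenalized maximum likelihood estimator (MLE) in these models when the data are Gaussian white noise. We fix $r$ pairwise overlapping, non-nested groups. Every axis is much longer than $\log^4p$, where $p$ is the size of the tensor, and the $j$th unfolding of the data has aspect ratio tending to $c_j\in(0,1)$.

The thresholds are given by $\theta=\sum_jc_j/(1+c_j)$ and an explicit smaller number $\eta$. With high probability:

- If $\theta<1$, the MLE exists and is asymptotically equal, in Kullback–Leibler divergence per coordinate, to a closed-form estimator.
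- If $\eta<1<\theta$, the MLE exists but *condenses*: a fixed share of its variance lies in $o(p)$ directions, although a well-conditioned covariance with the same Gram matrices exists.
- If $\eta>1$, every covariance with those Gram matrices is condensed.

For $r\le3$ we always have $\eta<1$. For example, with all two-way interactions on a $d\times d\times d$ tensor, existence begins at $n\sim d$ samples and condensation ends at $n\sim2d$.

## 1 Introduction

Multiway data usually have many more coordinates than replicates. Structured precision matrices make estimation possible by pooling information across the fibers of the tensor. The Bigraphical Lasso (Kalaitzis et al., 2013) and the Tensor Graphical Lasso, or TeraLasso (Greenewald, Zhou and Hero, 2019), do this with a Kronecker sum, and can work from a single observation. Both papers justify the model by maximum entropy.

A Kronecker sum contains only main effects. The conditional coupling between two locations, for instance, must be the same at all times. Maximum entropy suggests the remedy of also matching the Gram matrices of groups of axes, as hierarchical log-linear models match higher margins of a table. This increases the number of parameters quickly. How much interaction can a given amount of tensor data support, and what happens to the fit when it is given too much?

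We answer with exact constants under the null model of independent entries. The fit can break down while every Gram matrix is well conditioned and the likelihood still has a unique maximum.

### 1.1 The multiway precision matrix model with interactions

Consider tensors of format $d_1\times\dots\times d_K$, and put $p=\prod_kd_k$. Fix groups of axes $T_1,\dots,T_r\subset\{1,\dots,K\}$, with $D_j=\prod_{k\in T_j}d_k$. Let $\mathcal K$ be the linear space of matrices

$$\Omega=\sum_{j=1}^r\Psi_j\otimes I,$$

where $\Psi_j$ is a symmetric $D_j\times D_j$ matrix acting on the axes in $T_j$, and $I$ acts on the other axes. Singleton groups give the Kronecker sum. The Sylvester model of Wang, Jang and Hero (2020), whose precision is a squared Kronecker sum, lies in the model generated by all pairs of axes.

Let the columns of $X\in\mathbb R^{p\times n}$ be the vectorized observations, and put $\hat S=XX^T/n$. We study

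$$\hat\Omega=\arg\min_{\Omega\in\mathcal K,\ \Omega\succ0}\{\langle\hat S,\Omega\rangle-\log|\Omega|\},\qquad\hat\Sigma=\hat\Omega^{-1}.$$

Let $X_{(j)}$ be the $D_j\times m_j$ unfolding of $X$ whose rows are indexed by the axes in $T_j$, so $m_j=np/D_j$. The sufficient statistics are the Gram matrices $S_j=X_{(j)}X_{(j)}^T/m_j$.

Our contributions concern white noise data and pairwise overlapping, non-nested groups, with long axes and $D_j/m_j\to c_j\in(0,1)$. Theorem 1 gives an asymptotic closed form for the MLE below a threshold. Theorem 2 determines when the Gram matrices are compatible with a well-conditioned covariance. Theorem 3 shows that the MLE condenses between the two thresholds. Table 1 gives two examples.

| Format | Groups | No MLE | MLE exists and condenses | Closed form holds |
|---|---|---|---|---|
| $d\times d\times d$, $n/d\to\alpha$ | 12, 13, 23 | $\alpha<1$ | $1<\alpha<2$ | $2<\alpha<\infty$ |
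| $d_1\times d\times d\times d$, $n=1$, $d_1/d\to c$ | 12, 13, 14 | $c>1$ | $1/2<c<1$ | $0<c<1/2$ |

*Table 1. Phases of the MLE under white noise as $d\to\infty$.*

### 1.2 Relevant prior work

Greenewald, Zhou and Hero (2019) proved convergence rates for sparse Kronecker sums, which Zhou and Greenewald (2023) sharpened. For Kronecker products, Derksen, Makam and Walter (2022) determined when the MLE exists. Franks et al. (2021) and He and Cheng (2026) bounded its sample complexity. These results do not cover interactions.

Bernstein, Gortler and Theran (2023) found the threshold for almost sure existence of the MLE in a generic linear concentration model. Bernstein (2026) asks about non-generic models other than graphical ones. The space $\mathcal K$ is such a model, though our existence statements hold with high probability rather than almost surely. In this respect they resemble the phase transition of Candès and Sur (2020) for logistic regression.

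The closest probabilistic result is due to Dartois, Lionni and Nechita (2020). They proved asymptotic freeness, in the sense of moments, for the marginals of a random complex tensor in a balanced regime. Moments do not detect outlying eigenvalues, and here the outliers decide positive definiteness. Norm convergence is known for *independent* Gaussian matrices on overlapping tensor factors (Chen, Garza-Vargas and van Handel, 2024). Our Gram matrices come from the same data, and their dependence creates outliers.

The proofs borrow two ideas. The expansion of an inverse in alternating words, with its convergence criterion, comes from Haagerup (1997) and Lehner (2001). The use of isometries on a full Fock space to describe large matrices goes back to Voiculescu (see Voiculescu, Dykema and Nica, 1992) and to large-$N$ field theory (Gopakumar and Gross, 1995).

### 1.3 Rationale for the thresholds

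Our closed-form estimator is

$$\tilde\Omega=\sum_{j=1}^rS_j^{-1}\otimes I-(r-1)I.\tag{1}$$

It resembles the MLE of a decomposable graphical model (Lauritzen, 1996) and the Bethe Hessian of Saade, Krzakala and Zdeborová (2014).

Formally, $\tilde\Omega^{-1}$ is the sum of all products $(S_{j_1}-I)\cdots(S_{j_k}-I)$ with distinct neighbouring indices. These products are nearly orthogonal, and their normalized squared norms are summable exactly when $\theta<1$. Beyond that point the fit places its excess variance in a few directions, much as in the spherical spin glass of Kosterlitz, Thouless and Jones (1976).

**Outline.** Section 2 fixes notation and Section 3 defines condensation and the thresholds. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the operator norm and $\mathrm{tr}_p=p^{-1}\mathrm{tr}$. The symbol $\|\cdot\|_1$ denotes the trace norm divided by $p$. Random limits are in probability, and *whp* means with probability tending to one.

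We identify $S_j$ with $S_j\otimes I$. Let $E_j$ be the normalized partial trace over the axes outside $T_j$, tensored with the identity, so that $E_j\hat S=S_j$. The $E_j$ are commuting orthogonal projections and do not increase $\|\cdot\|$. On symmetric matrices, the orthogonal projection onto $\mathcal K$ is $\mathrm{Proj}=\sum_jE_j\prod_{i<j}(\mathrm{id}-E_i)$. Hence

$$\|\mathrm{Proj}(A)\|\le2^r\max_j\|E_jA\|.\tag{2}$$

For $A,B\succ0$, put $\Delta(A,B)=\mathrm{tr}_p(A^{-1}B+B^{-1}A)-2$. This is $2/p$ times the sum of the two Kullback–Leibler divergences between the corresponding Gaussians. It is unchanged when both matrices are inverted.

With $R=B^{-1/2}AB^{-1/2}$ we have $\Delta=\mathrm{tr}_p((R-I)^2R^{-1})$ and $\mathrm{tr}_pR\le2+\Delta$. Cauchy–Schwarz and the inequality $\log^2x\le x+x^{-1}-2$ give

$$\|A-B\|_1\le\|B\|\sqrt{\Delta(2+\Delta)},\qquad|\mathrm{tr}_p\log A-\mathrm{tr}_p\log B|\le\sqrt\Delta.\tag{3}$$

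Let $\mu_j$ be the Marchenko–Pastur law with ratio $c_j$. Its density is

$$\frac{\sqrt{4c_j-(s-1-c_j)^2}}{2\pi c_js}\quad\text{on }J_j=[(1-\sqrt{c_j})^2,(1+\sqrt{c_j})^2].$$

We write $\mu_j(f)=\int f\,d\mu_j$. Thus $\mu_j(s)=1$ and $\mu_j(s^2)=1+c_j$.

## 3 Models and Methods

A *completion* is a matrix $\Sigma\succeq0$ with $E_j\Sigma=S_j$ for all $j$. Equivalently, $\langle\Sigma,\Omega\rangle=\langle\hat S,\Omega\rangle$ for all $\Omega\in\mathcal K$.

The MLE exists if and only if some completion is positive definite, and then $\hat\Sigma$ is a completion (cf. Dempster, 1972). Indeed, replacing $\hat S$ by a positive definite completion shows that the strictly convex objective has compact sublevel sets. Conversely, the first-order condition says that $\hat\Sigma$ is a completion.

**Definition 1 (Condensation).** A sequence of random $p\times p$ covariance matrices is *condensed* if there is a constant $m_0>0$ such that, for every $\epsilon>0$, the largest $\lceil\epsilon p\rceil$ eigenvalues sum to at least $m_0p$ whp.

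Under white noise every completion has trace $(1+o_P(1))p$, so $m_0$ is a share of the total variance. A condensed sequence satisfies $\|\Sigma\|\to\infty$ and $p^{-1}\|\Sigma-I\|_F^2\to\infty$.

The thresholds are expressed through

$$\theta=\sum_{j=1}^r\frac{c_j}{1+c_j},\qquad\eta=\sum_{j=1}^r\big\{1-\mu_j(\sqrt s)^2\big\}.$$

Hölder's inequality gives $\mu_j(\sqrt s)^2\mu_j(s^2)>1$, so $\eta<\theta$.

## 4 High Dimensional Behaviour of the MLE

We consider a sequence of problems satisfying the following assumptions.

**(A1)** The order $K$ and the groups $T_1,\dots,T_r$, $r\ge2$, are fixed. Any two groups intersect, and no group contains another.

**(A2)** We have $p\to\infty$, $\min_kd_k/\log^4p\to\infty$, and $D_j^2/(np)\to c_j\in(0,1)$ for each $j$.

**(A3)** The entries of $X$ are independent standard Gaussians.

The sample size $n$ may be fixed or growing.

### 4.1 The regular phase

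**Theorem 1 (Closed form).** *Suppose (A1)–(A3) hold and $\theta<1$. Then whp the MLE exists and the eigenvalues of $\tilde\Omega$ lie in a fixed compact subset of $(0,\infty)$. Moreover,*

$$\Delta(\hat\Omega,\tilde\Omega)\to0,\qquad\|\hat\Omega-\tilde\Omega\|_1\to0,\qquad\|\hat\Sigma-\tilde\Omega^{-1}\|_1\to0.$$

*In particular, $\hat\Sigma$ is not condensed. Its spectral distribution converges to a compactly supported law with mean $1$ and variance $\theta/(1-\theta)$, and*

$$-\frac1p\log|\hat\Sigma|\to\sum_{j=1}^r\Big\{1+\frac{1-c_j}{c_j}\log(1-c_j)\Big\}.\tag{4}$$

The right side of (4) is also the limit of twice the log likelihood ratio against $\Omega=I$, divided by $np$. The chi-squared approximation would give the smaller value $\sum_jc_j/2$.

### 4.2 The condensed phase

**Theorem 2 (Compatibility of the Gram matrices).** *Suppose (A1)–(A3) hold.*

*(a) If $\eta<1$, there is a constant $C$ such that whp some completion satisfies $C^{-1}I\preceq\Sigma\preceq CI$. In particular, the MLE exists whp.*

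*(b) If $\eta>1$, there is an orthogonal projection $Q$ of rank $o_P(p)$ such that whp every completion satisfies $\mathrm{tr}_p(\Sigma Q)\ge(\eta-1)/(2r)$.*

**Theorem 3 (Condensation of the MLE).** *Suppose (A1)–(A3) hold and $\eta<1<\theta$. Then the MLE exists whp and $\hat\Sigma$ is condensed.*

**Corollary 1 (At most three groups).** *Suppose (A1)–(A3) hold and $r\le3$. Then the MLE exists whp. It is condensed if $\theta>1$, and Theorem 1 applies if $\theta<1$.*

If instead some $c_j$ exceeds $1$, then $S_j$ is eventually singular and the MLE does not exist. Together with the corollary, this gives Table 1.

**Comparison to the Kronecker sum.** For disjoint groups, a multiple of $\bigotimes_jS_j$ is a completion, so compatibility can be checked one Gram matrix at a time. Overlapping groups share a common budget, to which each contributes additively. In the range of Theorem 3 a well-conditioned completion is available, but the maximum entropy principle selects a condensed one.

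**Two groups.** If $r=2$, then $\theta<1$ automatically. Condensation in this regime requires at least three groups.

## 5 Conclusion

Under white noise and for pairwise overlapping groups, the likelihood fit of a multiway model with interactions has a sharp transition at $\theta=1$. Below it, inverting each Gram matrix once reproduces the MLE asymptotically. Above it, the MLE condenses whenever it exists, provided $\eta\ne1$.

Several questions remain open. The theorems do not cover other true covariances, penalized fits, or the boundaries $\theta=1$ and $\eta=1$. Theorem 1 does not assert convergence in operator norm. We also do not decide whether the MLE exists when $\eta>1$, a case that requires $r\ge4$.

## Appendix A: Outline

Appendix B introduces the limiting operators and states the tools. Appendix C proves the theorems. Appendix D proves the operator lemmas, and Appendix E proves the passage from operators to Gram matrices. Constants may depend on the groups and on the $c_j$.

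## Appendix B: The limiting operators

A *system* is a Hilbert space with isometries $L_1,\dots,L_r$ and orthogonal projections $\Pi_1,\dots,\Pi_r$ such that

$$\Pi_iL_j=\delta_{ij}L_j.\tag{5}$$

The projections $\Lambda_j=L_jL_j^*\le\Pi_j$ are then mutually orthogonal. Define

$$s_j=1+\sqrt{c_j}\,(L_j+L_j^*)+c_j\Pi_j.$$

An index sequence is *alternating* if neighbouring indices differ. A *centred word* is a product $f_1(s_{j_1})\cdots f_k(s_{j_k})$, with $k\ge1$, alternating indices and $\mu_{j_l}(f_l)=0$ for all $l$.

**Lemma 1.** *In every system the spectrum of $s_j$ lies in $J_j$. For continuous $f$,*

$$f(s_j)(1-\Pi_j)=\sum_{k\ge0}\hat f_kL_j^k(1-\Pi_j),\qquad\hat f_0=\mu_j(f),\quad\sum_k\hat f_k^2=\mu_j(f^2).\tag{6}$$

*A centred word $w$ with first index $i$ and last index $j$ satisfies $(1-\Pi_i)w(1-\Pi_j)=0$.*

*Proof.* With $B=1+\sqrt{c_j}L_j$ we have $BB^*\le s_j\le B^*B$, which locates the spectrum.

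If $\Pi_jv=0$ and $\|v\|=1$, then $L_j^*v=0$, so the vectors $L_j^kv$ are orthonormal. On their span, $s_j$ is tridiagonal with diagonal $(1,1+c_j,1+c_j,\dots)$ and off-diagonal entries $\sqrt{c_j}$. This is the Jacobi matrix of $\mu_j$, which gives (6).

A centred function of $s_j$ therefore maps $\ker\Pi_j$ into $\operatorname{ran}\Lambda_j$. That range lies in $\operatorname{ran}\Pi_j$, and in $\ker\Pi_{j'}$ for $j'\ne j$. Applying the factors of $w$ in turn proves the last claim. ∎

We use two particular systems. Both act on the full Fock space, which has the orthonormal basis $L_{j_1}\cdots L_{j_k}\psi$, with $k\ge0$ and arbitrary indices.

- In the **free system**, $\Pi_j=\Lambda_j$. Put $\tau(y)=\langle\psi,y\psi\rangle$. By Lemma 1 the $s_j$ are free with laws $\mu_j$. On the $C^*$-algebra they generate, $\tau$ is a trace, and there are contractive $\tau$-preserving conditional expectations $\mathcal E_j$ onto the functions of $s_j$ (Voiculescu, Dykema and Nica, 1992). The map $\mathcal E_j$ kills every centred word that is not a function of $s_j$.
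- In the **planted system**, $\Pi_j=\Lambda_j+\psi\psi^*$. It describes how the Gram matrices act on the data themselves.

**Proposition 1 (Transfer).** *Assume (A1)–(A3). Then the spectrum of $S_j$ is within $o_P(1)$ of $J_j$. Let the $h_j$ be continuous on $(0,\infty)$ and $F$ continuous on $\mathbb R$. Put $H=\sum_jh_j(S_j)$ and $h=\sum_jh_j(s_j)$.*

*(a) $\mathrm{tr}_pF(H)\to\tau(F(h))$.*

*(b) If $\mathcal E_jF(h)=s_j$, then $\|E_jF(H)-S_j\|\to0$.*

*(c) If $h\ge\kappa$ in every system, then $\lambda_{\min}(H)\ge\kappa-o_P(1)$.*

*(d) Let $P$ be a real noncommutative polynomial and $\Xi=P(S)\hat SP(S)^T$. Then $\max_j\|E_j\Xi\|\le C_P$ whp, and $\mathrm{tr}_p(\Xi H)\to\langle P(s)\psi,hP(s)\psi\rangle$, computed in the planted system.*

A *profile* $\rho=(\rho_1,\dots,\rho_r)$ consists of positive continuous functions on $(0,\infty)$ with $\mu_j(\rho_j)=1$. Put

$$\omega(\rho)=\sum_j\rho_j(s_j)^{-1}-(r-1),\qquad v_j=\mu_j(\rho_j^2)-1,\qquad\Theta(\rho)=\sum_j\frac{v_j}{1+v_j}.$$

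**Lemma 2 (Positivity).** *If $\theta<1$, there is $\kappa>0$ such that $\sum_js_j^{-1}-(r-1)\ge\kappa$ in every system.*

**Lemma 3 (Free identities).** *In the free system, $\omega(\rho)\ge0$ for every profile. If $\Theta=\Theta(\rho)<1$, then $\xi=\omega(\rho)^{-1}$ is bounded, and*

$$\mathcal E_j\xi=\rho_j(s_j),\qquad(1-\Theta)\,\mathcal E_j(\xi^2)=\frac{\rho_j(s_j)^2}{\mu_j(\rho_j^2)},\qquad\tau(\log\xi)=\sum_j\mu_j(\log\rho_j).$$

**Lemma 4 (A negative direction).** *Suppose $\Theta(\rho)=1$ and $\mu_j(s\rho_j)>\mu_j(\rho_j^2)>1$ for all $j$. Then in the planted system $\langle P(s)\psi,\omega(\rho)P(s)\psi\rangle<0$ for some real polynomial $P$.*

## Appendix C: Proofs of Theorems 1–3

### C.1 A path of completions

For $\beta\ge0$, let $q_\beta(s)$ be the positive solution of $q+\beta q^2=s$. As $\beta$ increases, $\mu_j(q_\beta)$ decreases continuously and strictly from $1$ to $0$. For $g\in(0,1]$, choose $\beta_j$ with $\mu_j(q_{\beta_j})=g$ and set $\rho_j^g=q_{\beta_j}/g$. Also set $\rho_j^0=\sqrt s/\mu_j(\sqrt s)$.

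Since $\sqrt\beta\,q_\beta\to\sqrt s$ as $\beta\to\infty$, the profile $\rho^g$ is continuous in $g\in[0,1]$, uniformly on compact sets of $s$. Integrating the defining equation gives $\beta_jg^2\mu_j((\rho_j^g)^2)=1-g$. Hence, for all $g\in[0,1]$,

$$s=g\rho_j^g+(1-g)\frac{(\rho_j^g)^2}{\mu_j((\rho_j^g)^2)}.\tag{7}$$

The function $\Theta(g)=\Theta(\rho^g)$ is continuous, with $\Theta(0)=\eta$ and $\Theta(1)=\theta$.

Put $H_g=\sum_j\rho_j^g(S_j)^{-1}-(r-1)I$, which lies in $\mathcal K$. Whp its norm is bounded uniformly in $g$. Dividing (7) by $\rho_j^g$ and integrating shows that every completion $\Sigma$ satisfies

$$\mathrm{tr}_p(\Sigma H_g)=\mathrm{tr}_p(\hat SH_g)\to\sum_j\mu_j(s/\rho_j^g)-(r-1)=1-(1-g)\Theta(g).\tag{8}$$

Now suppose $\Theta(g)<1$. By Lemma 3, we can choose $\epsilon_g\in(0,1)$ with $\omega(\rho^g)\ge2\epsilon_g$ in the free system. Let $H_g^+=\max(H_g,\epsilon_g)$, defined spectrally, and put

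$$\Sigma_g'=g(H_g^+)^{-1}+(1-g)(1-\Theta(g))(H_g^+)^{-2}.$$

Lemma 3, (7) and Proposition 1(b) give $\|E_j\Sigma_g'-S_j\|\to0$. Whp the spectrum of $\Sigma_g'$ lies in a fixed compact subset of $(0,\infty)$. By (2), the matrix $\Sigma_g=\Sigma_g'+\mathrm{Proj}(\hat S-\Sigma_g')$ is therefore whp a completion, with

$$\|\Sigma_g-\Sigma_g'\|\to0.$$

So the MLE exists whp. Since $\mathrm{tr}_p(\hat\Omega\Sigma_g)=\mathrm{tr}_p(\hat\Omega\hat\Sigma)=1$ and $\Sigma_g\succeq(1-o_P(1))\Sigma_g'$, we also obtain

$$g\,\mathrm{tr}_p\big(\hat\Omega(H_g^+)^{-1}\big)\le1+o_P(1).\tag{9}$$

### C.2 Proof of Theorem 1

Take $g=1$, so $H_1=\tilde\Omega$. By Lemma 2 and Proposition 1(c), we may choose $\epsilon_1$ so that $H_1^+=H_1$ whp. Adding (8) for $\hat\Sigma$ to (9) gives $\Delta(\hat\Omega,\tilde\Omega)\to0$. Both trace norm limits follow from (3).

By Proposition 1(a), the spectral distribution of $\tilde\Omega^{-1}$ converges to the law of $\xi=\omega(\rho^1)^{-1}$. The same then holds for $\hat\Sigma$. Lemma 3 gives $\tau(\xi)=1$ and $\tau(\xi^2)=1/(1-\theta)$.

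Finally, (4) follows from (3), Lemma 3 and the standard integral $\mu_j(\log s)=-1-c_j^{-1}(1-c_j)\log(1-c_j)$. ∎

### C.3 Proof of Theorem 2

For part (a), use the completion $\Sigma_g$ with $g=0$.

For part (b), let $\epsilon=(\eta-1)/2$, and let $Q$ be the spectral projection of $H_0$ on $(-\infty,-\epsilon)$. Since $\omega(\rho^0)\ge0$ in the free system, Proposition 1(a) gives $\mathrm{tr}_pQ\to0$. Also $H_0\succeq-\epsilon I-(r-1)Q$. By (8), simultaneously for all completions,

$$1-\eta+o_P(1)\ge-\epsilon-(r-1)\,\mathrm{tr}_p(\Sigma Q).$$

Rearranging proves the claim. ∎

### C.4 Proof of Theorem 3

Existence follows from Theorem 2(a). Let $g_*\in(0,1)$ be the smallest solution of $\Theta(g)=1$, and put $\Omega_*=H_{g_*}/g_*$.

**Part I: the MLE is far from $\Omega_*$.** Write $\rho=\rho^{g_*}$. By (7),

$$\mu_j(s\rho_j)=g_*\mu_j(\rho_j^2)+(1-g_*)\frac{\mu_j(\rho_j^3)}{\mu_j(\rho_j^2)}>\mu_j(\rho_j^2)>1.$$

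Both inequalities are Cauchy–Schwarz, and they are strict because $\rho_j$ is not constant.

Lemma 4, Proposition 1(d) and (2) now provide $\Xi\succeq0$ and constants $a,C>0$ such that whp $\mathrm{tr}_p(\Xi\Omega_*)\le-a$ and $\|\mathrm{Proj}\,\Xi\|\le C$. Since $\hat\Omega\succ0$ and $\hat\Omega-\Omega_*\in\mathcal K$,

$$a\le\mathrm{tr}_p\big(\Xi(\hat\Omega-\Omega_*)\big)\le C\|\hat\Omega-\Omega_*\|_1\quad\text{whp}.\tag{10}$$

**Part II: this distance forces condensation.** Fix $g\in[g_*/2,g_*)$, so $\Theta(g)<1$. Put $\Omega_g=H_g/g$ and $\Omega_g^+=H_g^+/g$. Let $Q_g$ be the spectral projection of $H_g$ on $(-\infty,\epsilon_g)$. Proposition 1(a) gives $\mathrm{tr}_pQ_g\to0$.

For a constant $C_1$ independent of $g$, whp

$$\|\Omega_g^+\|\le C_1,\qquad0\preceq\Omega_g^+-\Omega_g\preceq C_1Q_g.$$

Equations (8) and (9) therefore give

$$\Delta(\hat\Omega,\Omega_g^+)\le\frac{(1-g)(1-\Theta(g))}{g}+C_1\mathrm{tr}_p(\hat\Sigma Q_g)+o_P(1).\tag{11}$$

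For every $g$ close enough to $g_*$, whp $\|\Omega_g^+-\Omega_*\|_1\le a/(2C)$. By (10) and (3), the left side of (11) is then at least a constant $a'>0$ that does not depend on $g$.

Choose such a $g$ for which the first term on the right of (11) is below $a'/3$. Then $\mathrm{tr}_p(\hat\Sigma Q_g)\ge a'/(2C_1)$ whp. Since $Q_g$ has rank $o_P(p)$, the matrix $\hat\Sigma$ is condensed. ∎

### C.5 Proof of Corollary 1

A sample covariance of $m+1$ vectors is the average of its leave-one-out versions, and $A\mapsto\mathrm{tr}\sqrt A$ is concave. The expected trace of its square root is thus nondecreasing in $m$. In the Marchenko–Pastur limit, $\mu_j(\sqrt s)$ is therefore at least its value at ratio $1$, which is

$$\frac1{2\pi}\int_0^4\sqrt{4-s}\,ds=\frac8{3\pi}.$$

Hence $\eta\le3-64/(3\pi^2)<1$. Apply Theorems 1–3. ∎

## Appendix D: Proofs of Lemmas 2–4

Given $v_1,\dots,v_r\ge0$, let $W_k$ be the sum of $v_{j_1}\cdots v_{j_k}$ over alternating sequences, with $W_0=1$. Splitting by the first index gives the generating function

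$$\sum_{k\ge0}W_kz^k=\Big(1-\sum_j\frac{zv_j}{1+zv_j}\Big)^{-1}.\tag{12}$$

The coefficients are nonnegative, so the series converges for $z\ge0$ up to the first positive pole. In particular, $W_k$ decays geometrically if $\sum_jv_j/(1+v_j)<1$.

**Lemma 5 (Alternating series).** *In a system, let $a_j=u_j+b_j+u_j^*$, with $b_j$ self-adjoint and $1+a_j$ positive and invertible. Suppose that*

$$u_j=\Lambda_ju_j,\qquad\|u_j\|^2\le v_j,\qquad b_i\Lambda_j=0\ \ (i\ne j),\qquad\sum_j\frac{v_j}{1+v_j}<1.$$

*Suppose also that either (i) $\|b_j\|\le v_j$ for all $j$, or (ii) $b_ib_j=0$ for $i\ne j$. Then $\omega=\sum_j(1+a_j)^{-1}-(r-1)$ is positive and invertible, with norm-convergent inverse*

$$\xi=1+\sum_{k\ge1}\ \sum_{\text{alternating}}a_{j_1}\cdots a_{j_k}.$$

*In case (i), $\|\xi\|$ is bounded in terms of the $v_j$ alone.*

*Proof.* For $i\ne j$ we have $u_i^*u_j=b_iu_j=u_i^*b_j=0$. When an alternating product is expanded, only terms of the form $u\cdots u\,b\cdots b\,u^*\cdots u^*$ survive.

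Fix the three block lengths $k_1,k_2,k_3$ and the at most four indices next to the junctions. The sum over the remaining indices factors into three sums. Orthogonality of ranges gives

$$\Big\|\sum_ju_jB_j\Big\|^2\le\sum_jv_j\|B_j\|^2$$

for any operators $B_j$. By induction, the outer sums have norms at most $\sqrt{W_{k_1}}$ and $\sqrt{W_{k_3}}$. The middle sum has norm at most $W_{k_2}$ in case (i), and vanishes for $k_2\ge2$ in case (ii). These bounds are summable. They also apply to the subseries $\xi_j$ of products with first index $j$.

We have $\xi_j=a_j(\xi-\xi_j)$, so $(1+a_j)^{-1}\xi=\xi-\xi_j$. Summing over $j$ gives $\omega\xi=1$.

The hypotheses persist when each $a_j$ is replaced by $ta_j$, $0\le t\le1$. This joins $\omega$ to $1$ through invertible self-adjoint operators, so $\omega$ is positive. ∎

### D.1 Proof of Lemma 2

Apply case (i) with $u_j=\sqrt{c_j}L_j$, $b_j=c_j\Pi_j$ and $v_j=c_j$. ∎

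### D.2 Proof of Lemma 3

Abbreviate $\rho_j(s_j)$ to $\rho_j$ and put $a_j=\rho_j-1$. By (6), $(1-\Lambda_j)\rho_j(1-\Lambda_j)=1-\Lambda_j$. Thus $\|\rho_j^{1/2}(1-\Lambda_j)\|\le1$, which implies $\rho_j^{-1}\ge1-\Lambda_j$. Summing gives $\omega(\rho)\ge1-\sum_j\Lambda_j\ge0$.

If $\Theta<1$, apply case (ii) of Lemma 5 with $u_j=\Lambda_ja_j(1-\Lambda_j)$ and $b_j=\Lambda_ja_j\Lambda_j$. Here $\|u_j\|^2=v_j$ by (6). The series gives $\mathcal E_j\xi=1+a_j=\rho_j$. Its terms are orthogonal under $\tau$, so $\tau(\xi^2)=\sum_kW_k=1/(1-\Theta)$.

Put $\zeta=\xi-\xi_j$. Then $\xi=\rho_j\zeta$ and $\xi^2=\rho_j\zeta\zeta^*\rho_j$. If $f$ is a centred function of $s_j$, then $\zeta^*f\zeta$ is a sum of centred words, so $\tau(f\zeta\zeta^*)=0$. Hence $\mathcal E_j(\zeta\zeta^*)$ is a scalar, and $\mathcal E_j(\xi^2)$ is a multiple of $\rho_j^2$. Applying $\tau$ determines the multiple.

Finally, let $\rho_j(t)=1+ta_j$, with corresponding $\xi(t)$. Since $\mathcal E_j\xi(t)=\rho_j(t)$,

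$$\frac d{dt}\tau(\log\xi(t))=-\sum_j\tau\Big(\xi(t)\frac d{dt}\rho_j(t)^{-1}\Big)=\sum_j\frac d{dt}\mu_j(\log\rho_j(t)).$$

Integrate from $0$ to $1$. ∎

### D.3 Proof of Lemma 4

We work in the planted system, again with $a_j=\rho_j-1$. On the span of the vectors $L_j^k\psi$, the operator $s_j$ is tridiagonal with constant diagonal $1+c_j$ and off-diagonal entries $\sqrt{c_j}$. Its spectral measure at $\psi$ is therefore the semicircle law on $J_j$, which equals $s\,\mu_j(ds)$.

Put $\gamma_j=1/\mu_j(s\rho_j)$. Then

$$\gamma_j\rho_j\psi=\psi+\zeta_j,\qquad\zeta_j\in\overline{\operatorname{span}}\{L_j^k\psi:k\ge1\}.$$

The hypotheses give $\sum_j\gamma_j<\sum_j(1+v_j)^{-1}=r-1$.

Define $y_j^{(0)}=\zeta_j$ and $y_j^{(k+1)}=a_j\sum_{i\ne j}y_i^{(k)}$. By (6), $y_j^{(k)}$ lies in $\operatorname{ran}\Lambda_j$ and is supported on basis words with exactly $k+1$ runs of equal indices. These vectors are thus mutually orthogonal, and $\sum_j\|y_j^{(k)}\|^2\le CW_{k+1}$.

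For $0<t<1$, put

$$y_j=\sum_{k\ge0}t^ky_j^{(k)},\qquad y_j'=\sum_{i\ne j}y_i,\qquad y=\psi+\sum_jy_j.$$

Since $\Theta=1$, the function (12) has a simple pole at $z=1$. Hence $\|y\|^2\le C/(1-t)$.

We have $y_j=\zeta_j+ta_jy_j'$. It follows that

$$y=\rho_jz_j+e_j,\qquad z_j=\gamma_j\psi+y_j',\qquad e_j=(t-1)a_jy_j'.$$

The vector $z_j$ is orthogonal to $\operatorname{ran}\Lambda_j$, which contains $\zeta_j$ and $a_jy_j'$. Therefore

$$\langle y,\rho_j^{-1}y\rangle=\gamma_j+\|y_j'\|^2+\langle e_j,\rho_j^{-1}e_j\rangle.$$

Also $\sum_j\|y_j'\|^2=(r-1)(\|y\|^2-1)$ and $\|e_j\|^2=O(1-t)$. Summing over $j$ gives

$$\langle y,\omega(\rho)y\rangle=\sum_j\gamma_j-(r-1)+O(1-t).$$

This is negative for $t$ near $1$. By construction, $y$ is a limit of vectors $P(s)\psi$ with $P$ a real polynomial. ∎

## Appendix E: Proof of Proposition 1

We regard a random matrix as an operator on random vectors. On vectors of low polynomial degree in $X$, the Gram matrices are built from operators that nearly satisfy (5).

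### E.1 Approximate relations

Put $M=np$, $d=\min_kd_k$ and $\ell=\lceil\log^2p\rceil$. Let $\mathcal H=\mathbb R^p\otimes L^2(X)$. The Hermite expansion identifies its part of degree $q$ with $\mathbb R^p\otimes\mathrm{Sym}^q(\mathbb R^M)$. Call $\mathbb R^p$ slot $0$, and call the copies of $\mathbb R^M=\mathbb R^p\otimes\mathbb R^n$ slots $1,\dots,q$.

Multiplication by an entry $X_x$ is $\partial_x+\partial_x^*$, where $[\partial_x,\partial_y^*]=\delta_{xy}$. In degree $q$, the operator $\sum B_{xy}\partial_x^*\partial_y$ is the sum of the actions of $B$ on slots $1,\dots,q$. Write $B\approx B'$ if the restriction of $B-B'$ to degrees at most $2\ell$ has norm tending to zero.

For an axis $k$ and distinct slots $u,v$, let $P_k^{uv}$ project the corresponding two copies of $\mathbb R^{d_k}$ onto $d_k^{-1/2}\sum_xe_x\otimes e_x$. Direct calculation gives

$$\|P_k^{uv}P_k^{uw}\|=1/d_k\quad\text{for distinct }u,v,w.\tag{13}$$

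The normalized partial trace of $P_k^{uv}$ over either copy is $d_k^{-2}I$.

Fix $j$. Index the entries of $X_{(j)}$ by pairs $(\alpha,\nu)$, and define the operator-valued matrices

$$\mathsf A=m_j^{-1/2}[\partial_{\alpha\nu}],\qquad\mathsf C=m_j^{-1/2}[\partial^*_{\alpha\nu}].$$

Then $S_j=(\mathsf A+\mathsf C)(\mathsf A+\mathsf C)^*$. By the commutation rule, both $\mathsf A\mathsf A^*-I$ and $\mathsf C^*\mathsf C-(D_j/m_j)I$ act in degree $q$ as $m_j^{-1}$ times a sum of $q$ swaps of tensor factors. Their norms there are at most $q/m_j$.

Define operators on $\mathcal H$ by

$$\mathsf L_j=(m_j/D_j)^{1/2}\,\mathsf C\mathsf A^*,\qquad\mathsf P_j=(m_j/D_j)\,\mathsf C\mathsf C^*.$$

The two estimates show that these operators are bounded on degrees $O(\ell)$, and that

$$\mathsf L_j^*\mathsf L_j\approx I,\qquad\mathsf P_j^2\approx\mathsf P_j,\qquad\mathsf P_j\mathsf L_j\approx\mathsf L_j,\qquad S_j\approx I+\sqrt{c_j}(\mathsf L_j+\mathsf L_j^*)+c_j\mathsf P_j.$$

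It remains to prove $\mathsf P_i\mathsf L_j\approx0$ for $i\ne j$. In degree $q$,

$$\mathsf P_j=\sum_{u=1}^q\prod_{k\in T_j}P_k^{0u},\qquad\mathsf L_j=\sqrt{(q+1)(q+2)}\ \mathrm{Sym}\circ U_j.\tag{14}$$

Here Sym symmetrizes the slots other than $0$. The map $U_j$ is the isometry that inserts new slots $1$ and $2$, acting on the $T_j$ factor of slot $0$ by

$$e_\beta\mapsto M^{-1/2}\sum_{\alpha,\nu}e_\alpha\otimes e_{\alpha\nu}\otimes e_{\beta\nu}.$$

Its range is fixed by $P_k^{01}$ for $k\in T_j$, and by $P_k^{12}$ for $k\notin T_j$.

Consider the $u$th summand of $\mathsf P_i$ composed with $U_j$. If $u=1$, choose $k\in T_i\setminus T_j$. Otherwise choose $k\in T_i\cap T_j$. Assumption (A1) permits both choices, and in both cases (13) bounds the norm by $1/d$. Since $\mathsf P_i$ commutes with Sym, the norm of $\mathsf P_i\mathsf L_j$ in degree $q$ is at most $(q+2)^2/d$. By (A2), $\mathsf P_i\mathsf L_j\approx0$.

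### E.2 Norm bounds

Let $\|B\|_{(\ell)}$ be the norm of the compression of $B$ to degrees at most $\ell$. For any fixed polynomial $G$,

$$\limsup\|G(\mathsf L,\mathsf L^*,\mathsf P)\|_{(\ell)}\le\sup_{\text{systems}}\|G(L,L^*,\Pi)\|.\tag{15}$$

To see this, fix a free ultrafilter on the sequence of problems. Consider bounded sequences of vectors of degree at most $\ell+O(1)$, with the limiting inner product. Take the quotient by null vectors and complete. By Section E.1, the operators $\mathsf L_j$ and $\mathsf P_j$ induce an exact system on this Hilbert space. The ultrafilter was arbitrary, so (15) follows.

Now let $B$ be a $p\times p$ matrix whose entries are polynomials in $X$ of bounded degree. Take $k=\lceil\log^{3/2}p\rceil$. Applying $2k$ factors $B$ or $B^T$ to a constant vector does not exceed degree $\ell$, for large $p$. Hence

$$\mathbb E\|B\|^{2k}\le\sum_{x=1}^p\big\langle e_x\otimes1,(B^TB)^k(e_x\otimes1)\big\rangle\le p\,\|B\|_{(\ell)}^{2k}.$$

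As $k/\log p\to\infty$, Markov's inequality gives

$$\|B\|\le\limsup\|B\|_{(\ell)}+o_P(1).\tag{16}$$

Applying (15) and (16) to $S_j-(1+c_j)I$ locates the spectrum of $S_j$. For polynomial $h_j$, apply them to $\kappa'I-H$ with $\kappa'$ large. This proves (c) for polynomials. Uniform approximation on compact neighbourhoods of the $J_j$ gives the general case.

### E.3 Partial traces

Put $E_0=\mathrm{tr}_p(\cdot)I$, and let each $E_i$ act on slot $0$. If $i\ne j$, then $E_i$ traces out at least one axis of $T_j$. By (14), $\|E_i\mathsf P_j\|_{(\ell)}\le\ell/d^2$.

The operator $\mathsf P_j$ preserves degree, and $0\preceq\mathsf P_j\preceq2I$ on degrees at most $\ell$. Cauchy–Schwarz for the unital completely positive map $E_i$ gives

$$\|E_i(\mathsf P_jB)\|_{(\ell)}\le\|E_i(\mathsf P_j^2)\|_{(\ell)}^{1/2}\,\|B\|_{(\ell)}\le\frac{\sqrt{2\ell}}d\,\|B\|_{(\ell)}.$$

The same bound holds for $B\mathsf P_j$.

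Let $w$ be a polynomial centred word with first index $j$ and last index $j'$. By Lemma 1 and (15),

$$\big\|w(S)-\mathsf P_jw(S)-(I-\mathsf P_j)w(S)\mathsf P_{j'}\big\|_{(\ell)}\to0.$$

If $j,j'\ne i$, the last two displays and (16) show that $\|E_iw(S)\|\to0$.

Outer factors that are functions of $S_i$ can be taken outside $E_i$. Thus $\|E_iw(S)\|\to0$ for every polynomial centred word that is not a function of $S_i$. Every polynomial $G$ is a linear combination of $1$ and centred words. Therefore

$$\mathrm{tr}_pG(S)\to\tau(G(s)),\qquad\|E_iG(S)-(\mathcal E_iG)(S_i)\|\to0.$$

Approximate the $h_j$ and $F$ uniformly by polynomials on compact intervals containing the relevant spectra. Since $E_i$ and $\mathcal E_i$ are contractions, and the spectrum of $S_i$ approaches $J_i$, we obtain (a) and (b).

### E.4 Action on the data

For each fixed polynomial $G$, put $V(X)=G(S)X$. We claim there is a set $\mathcal G=-\mathcal G$, of probability tending to one, on which $V$ is $C$-Lipschitz in Frobenius norm and

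$$\max_j\|V_{(j)}\|\le CM^{1/4}.\tag{17}$$

First, the Lipschitz property implies (17) after shrinking $\mathcal G$. Extend $V$ from $\mathcal G$ by Kirszbraun's theorem and take the odd part of the extension. This map agrees with $V$ on $\mathcal G$, is Lipschitz, and has mean zero. Gaussian concentration makes $y^TV_{(j)}z$ subgaussian with bounded constant for unit vectors $y,z$. A union bound over $1/4$-nets gives $\|V_{(j)}\|\le C\sqrt{D_j+m_j}$ whp. Since $D_j\asymp m_j\asymp\sqrt M$, this is (17).

We now induct on the length of a monomial, starting from $V=X$. Viewing $S_j$ as a $D_j\times D_j$ matrix, (17) for $X$ gives $\|S_j\|\le C$ and

$$\|S_j(X)-S_j(X')\|_F\le CM^{-1/4}\|X-X'\|_F.$$

If the claim holds for $V$, then

$$\|S_j(X)V(X)-S_j(X')V(X')\|_F\le\|S_j(X)\|\,\|V(X)-V(X')\|_F+\|S_j(X)-S_j(X')\|_F\,\|V_{(j)}(X')\|.$$

The right side is at most $C\|X-X'\|_F$, so the claim holds for $S_jV$. This completes the induction.

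Taking $G=P$ gives $\|E_j\Xi\|=\|V_{(j)}\|^2/m_j\le C_P$ whp.

Finally, consider $\mathrm{tr}_p(\hat SG(S))=M^{-1}\langle X,G(S)X\rangle$. On a set of probability tending to one, it is $CM^{-1/2}$-Lipschitz. By Lipschitz extension and Gaussian concentration, it is within $o_P(1)$ of a deterministic number. Its second moment is bounded, because $\|X\|_F^2/M$ and the $\|S_j\|$ have bounded moments of every fixed order. It is therefore within $o_P(1)$ of its mean.

By symmetry of the samples, that mean is $\langle\phi,G(S)\phi\rangle_{\mathcal H}$, where $\phi$ is the first column of $X$ divided by $\sqrt p$. This unit vector has degree one and satisfies $\mathsf L_j^*\phi=0$ and $\mathsf P_j\phi=\phi$ for all $j$. In any limiting system from Section E.2, it generates a copy of the planted system. Thus

$$\mathrm{tr}_p(\hat SG(S))\to\langle\psi,G(s)\psi\rangle$$

in the planted system. Take $G=P^*hP$ with polynomial $h_j$. Since $\Xi\succeq0$ and $\mathrm{tr}_p\Xi\le C_P$ whp, uniform approximation extends the limit to continuous $h_j$. This proves (d). ∎
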